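# A Stochastic Gradient of Diversity D Is Worth 1/D Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The diversity $D_t$ of a stochastic gradient is its second moment divided by the squared norm of its mean. Yazdkhasti, Jiang and Stich showed that the step size $1/(LD_t)$ optimizes a one-step bound for SGD. We show that diversity limits every algorithm over its entire run. Call $\tau_T=\sum_{t<T}1/D_t$ the *diversity clock*. In high dimension, under isotropic Gaussian noise of any adaptively chosen size, the classical noiseless lower bounds hold with $\tau_T$ in place of the number of iterations. They hold for randomized algorithms that also see exact function values, gradient norms and diversities. For contractive problems, the diversity-adjusted step size attains the bound exactly, including the constant. For smooth nonconvex problems it is optimal up to a constant. For convex and strongly convex problems we give an optimal momentum variant. Consequences include the optimality of accelerated SGD under strong growth, the critical-batch-size trade-off as a bound on all algorithms, and the nonconvex $\varepsilon^{-4}$ lower bound under additive Gaussian noise.

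## 1. Introduction

Many rules for setting a learning rate or a batch size compare the gradient with its noise. Yazdkhasti, Jiang and Stich [16] derive such a rule from the descent lemma. Their method, DSGD, takes the step size $1/(LD_t)$ and secures a fraction $1/D_t$ of the decrease guaranteed by an exact gradient step. This is optimality for one upper bound, one step and one update direction. They also note that their strongly convex rate is suboptimal and suggest looking for variants.

Is the factor $1/D_t$ a feature of SGD, or a limit on what can be learned from the sample? An algorithm could store every response, use momentum, or search exactly over the span of what it has seen. Moreover, under Gaussian noise every response is correlated with the true gradient, and a long step amplifies a weak correlation. The usual lower-bound technique, which hides the next useful direction completely, does not apply.

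We prove that, in the worst case, none of this gains more than a constant factor. The table gives the clock time needed for accuracy $\varepsilon$ with constant probability. Here $R$ is the initial distance, $\Delta$ is the initial gap and $\kappa\ge2$ is the condition number.

| Problem | Criterion | Clock time | Attained by |
|---|---|---|---|
| contraction | distance | exact formula (Theorems 1, 2) | DSGD |
| smooth, strongly convex | distance | $\Theta(\sqrt\kappa\log(R/\varepsilon))$ | DSGD with momentum |
| smooth, convex | function gap | $\Theta(\sqrt{LR^2/\varepsilon})$ | DSGD with momentum |
| smooth, nonconvex | gradient norm | $\Theta(L\Delta/\varepsilon^2)$ | DSGD |

All the bounds involve the diversities that the run actually encounters. None assumes a uniform bound on the variance or on the diversity.

## 2. Related Works

Schaul et al. [14] derived the greedy step size for noisy quadratics, and Yin et al. [17] introduced gradient diversity to bound useful batch sizes. McCandlish et al. [10] used a local quadratic model of SGD to argue that a noisy step counts as a fraction of a full-batch step. AdaScale [9] keeps a related iteration counter. The idea of a clock comes from these works, which do not prove lower bounds for general algorithms.

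Vaswani et al. [15] and Gupta et al. [7] accelerate SGD under the strong growth condition $D_t\le\rho$, with complexity $O(\rho\sqrt\kappa\log(1/\varepsilon))$. Our momentum method follows the same type of potential argument and replaces $\rho$ by the harmonic mean of the observed diversities. Its implicit choice of weight borrows an idea of Monteiro and Svaiter [12].

Nesterov [13] proves the noiseless quadratic lower bound with a tridiagonal operator, which we also use. Randomized algorithms are handled through rotation invariance in [2, 4], and Lemma 5 is a noisy version of that argument. For noisy problems, Mohammadi et al. [11] bound the noise amplification of heavy-ball and Nesterov iterations, and Grimmer and Shen [6] give an exact analysis of SGD. These two results concern particular families of methods.

Arjevani et al. [1] prove the nonconvex $\varepsilon^{-4}$ lower bound for all algorithms. Their oracle erases the next coordinate of the chain of Carmon et al. [3] except on a rare event, so the noise is built around the hard function. Such erasures also easily give lower bounds of the right order under strong growth. Drori and Shamir [5] treat Gaussian noise, but only for SGD. Our bounds combine arbitrary algorithms with isotropic Gaussian noise, and they hold along the realized trajectory.

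## 3. Proposed Methods

**Problem Setting.** Starting from the origin, we seek a zero $x^\star$ of a field $F:\mathbb R^d\to\mathbb R^d$. Either $F=\nabla f$, or $F(x)=x-\mathcal T(x)$ for a contraction $\mathcal T$. A query $x_t$ returns $g_t$ with $\mathbb E_tg_t=F(x_t)$ and finite variance $\sigma_t^2$. Here $\mathbb E_t$ conditions on everything before this sample is drawn. Define

$$
\frac1{D_t}=\frac{\|F(x_t)\|^2}{\|F(x_t)\|^2+\sigma_t^2},\qquad
\tau_t=\sum_{s<t}\frac1{D_s},\qquad
\Lambda_t(q)=\prod_{s<t}\Big(1-\frac{1-q^2}{D_s}\Big),
$$

with $1/D_t=0$ when $F(x_t)=0$. The weighted AM–GM inequality gives $1-p+pq^2\ge q^{2p}$ for $p\in[0,1]$. Hence $\Lambda_t(q)\ge q^{2\tau_t}$.

**Stepsize Derivation.** DSGD is $x_{t+1}=x_t-g_t/(LD_t)$, where we take $L=1$ for fixed-point problems. In that case, expanding the square gives

$$
\mathbb E_t\|x_{t+1}-x^\star\|^2=\Big(1-\frac1{D_t}\Big)\|x_t-x^\star\|^2+\frac1{D_t}\|\mathcal T(x_t)-x^\star\|^2. \tag{1}
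$$

In mean square, one DSGD step equals one exact step taken with probability $1/D_t$.

**Adding Momentum.** Let $f$ be $L$-smooth and $\mu$-strongly convex, with $0\le\mu<L$. As in the idealized method of [16], assume that the diversity $D(x)$ can be evaluated. Assume also that $1/D(x)$ is continuous, which holds if the variance is continuous and positive.

Start with $u_0=z_0=0$ and $A_0=0$, and write $B_t=1+\mu A_t$. For $a\ge0$ put $A'=A_t+a$, $B'=1+\mu A'$ and

$$
x(a)=\frac{A_tB'u_t+aB_tz_t}{A_tB'+aB_t}\qquad(x(a)=0\text{ if }A_t=0).
$$

Let $a_t$ be the smallest solution of

$$
a\sqrt{\frac{L}{A'B'}}=\frac1{D(x(a))}. \tag{2}
$$

A solution exists because the left side runs continuously from $0$ to $\sqrt{L/\mu}\in(1,\infty]$. Query $x_t=x(a_t)$ and set

$$
A_{t+1}=A_t+a_t,\qquad u_{t+1}=x_t-\frac{g_t}{LD_t},\qquad
z_{t+1}=\frac{B_tz_t+\mu a_tx_t-a_tg_t}{B_{t+1}}. \tag{3}
$$

**The Gaussian Model.** For the lower bounds, fix a field $F$ and draw a Haar-distributed orthogonal matrix $U$. The instance is $F_U(x)=UF(U^\top x)$, and the oracle returns

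$$
g_t=F_U(x_t)+\sigma_t\xi_t,\qquad \xi_t\sim N(0,I/d)\text{ drawn afresh}.
$$

The algorithm is any measurable randomized rule. It knows $F$, and after each query it is also told $U^\top x_t$ and $U^\top g_t$. The level $\sigma_t\ge0$ is any prescribed measurable function of the algorithm's information and of $U^\top x_t$. An output is treated as one more query. In the theorems, $x^\star$, $f$ and $D_t$ refer to the rotated instance.

**Discussion.** The extra information makes the lower bounds stronger. It lets the algorithm compute exact function values and gradient norms anywhere in the span of its past queries and responses. The model therefore contains DSGD, method (3), Polyak steps and exact subspace search. The noise may be constant, proportional to the gradient, or reduced by an adaptively chosen batch size.

## 4. Convergence Rate

**Theorem 1 (the diversity bound).** *Fix $q,\eta\in(0,1)$, $R>0$ and $T\in\mathbb N$. For all large $d$, each of the following classes contains an instance with $\|x^\star\|=R$:*

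*(a) affine $q$-contractions;*

*(b) quadratics with Hessian spectrum in $[\mu,L]$, where $\kappa=L/\mu$ and $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$;*

*such that for every algorithm and noise rule in the Gaussian model, with probability at least $1-\eta$,*

$$
\|x_t-x^\star\|^2\ \ge\ (1-\eta)R^2\prod_{s<t}\Big(1-\frac{1-q^2}{D_s}\Big)\ \ge\ (1-\eta)R^2q^{2\tau_t}\qquad\text{for all }t\le T. \tag{4}
$$

Without noise, (4) is the classical bound $R^2q^{2t}$. For convex problems, given $\tau>0$, apply (b) with $q=\tau/(\tau+1)$ and $\eta=0.01$. Then $\mu=L/(2\tau+1)^2$ and $q^{2\tau}\ge e^{-2}$, so

$$
f(x_t)-f^\star\ge\frac{LR^2}{15(2\tau+1)^2}\qquad\text{whenever }t\le T\text{ and }\tau_t\le\tau. \tag{5}
$$

**Theorem 2 (exact optimality of DSGD).** *For every $q$-contraction and every unbiased oracle, DSGD satisfies $\mathbb E[\|x_T-x^\star\|^2/\Lambda_T(q)]\le\|x^\star\|^2$. Consequently, in the Gaussian model, for every $T$ and every noise rule,*

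$$
\inf_{\text{algorithms}}\ \sup_{d,\ q\text{-contractions with }x^\star\ne0}\ \mathbb E\left[\frac{\|x_T-x^\star\|^2}{\|x^\star\|^2\,\Lambda_T(q)}\right]=1 .
$$

**Theorem 3 (acceleration on the clock).** *Under the assumptions stated for method (3), let $x^\star$ be a minimizer with $\|x^\star\|\le R$. For every unbiased oracle, with probability at least $1-\eta$, for all $t$,*

$$
f(u_t)-f^\star\le\frac{2LR^2}{\eta\,\tau_t^2},\qquad
\|z_t-x^\star\|^2\le\frac{4R^2}{\eta}\,e^{-\tau_t\sqrt{\mu/L}} .
$$

These bounds match (5) and (4) up to a constant factor in clock time. For large $\kappa$, the exponents differ by the same factor of four as in the standard noiseless analysis.

**Theorem 4 (nonconvex functions).** *There are absolute constants $c,C>0$ with the following property. Fix $L,\Delta,\varepsilon>0$ with $L\Delta/\varepsilon^2\ge C$, and fix $T\in\mathbb N$ and $\eta\in(0,1)$. For all large $d$ there is an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ such that, for every algorithm and noise rule in the Gaussian model, with probability at least $1-\eta$, every $t\le T$ with $\|\nabla f(x_t)\|\le\varepsilon$ satisfies*

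$$
\sum_{s<t}\min\Big\{\frac1{D_s},\frac{\varepsilon^2}{\sigma_s^2}\Big\}\ \ge\ c\,\frac{L\Delta}{\varepsilon^2}. \tag{6}
$$

*Conversely, on every $L$-smooth function with gap at most $\Delta$ and for every unbiased oracle, the expected clock time that DSGD spends before reaching such a point is at most $2L\Delta/\varepsilon^2$.*

The DSGD upper bounds in Theorems 2 and 4 are short consequences of the calculations in [16]. What is new is that no algorithm improves on them.

## 5. Consequences

### 5.1. Strong Growth

Take $\sigma_t^2=(\rho-1)\|F_U(x_t)\|^2$, so that $D_t=\rho$. For $\kappa\ge2$ and $\varepsilon\le R/2$, Theorem 1 requires $\Omega(\rho\sqrt\kappa\log(R/\varepsilon))$ queries. The rates of [7, 15] are therefore optimal already for quadratics with Gaussian noise. For contractions, the minimax mean squared error is exactly $R^2\big(1-(1-q^2)/\rho\big)^T$.

### 5.2. Batch Sizes

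Suppose one sample has variance $\mathcal B\|F_U(x)\|^2$. An algorithm takes $T$ steps with adaptive batch sizes $b_t$ and uses $N=\sum_tb_t$ samples. By concavity,

$$
\tau_T=\sum_t\frac{b_t}{b_t+\mathcal B}\le\frac{TN}{N+\mathcal BT}.
$$

By (4), reaching distance $\varepsilon<\sqrt{1-\eta}\,R$ requires $\tau_T\ge T_{\min}:=\log(\sqrt{1-\eta}\,R/\varepsilon)/\log(1/q)$. With $N_{\min}=\mathcal BT_{\min}$, this gives

$$
\Big(\frac T{T_{\min}}-1\Big)\Big(\frac N{N_{\min}}-1\Big)\ge1 .
$$

This is the curve that [10] proposed as a model of SGD. Here it bounds every algorithm.

### 5.3. Additive Noise

With $\sigma_t\equiv\sigma$, inequality (6) gives $t=\Omega\big(L\Delta(\sigma^2+\varepsilon^2)/\varepsilon^4\big)$. The lower bound of [1] thus holds for independent additive isotropic Gaussian noise, even when exact function values and gradient norms are supplied.

## 6. Conclusion

In the worst case, a stochastic gradient of diversity $D$ is worth $1/D$ exact gradients, and the diversity-adjusted step size extracts this value. The results have three limits. The constant is exact only for contractions. The upper bounds assume access to the diversity. The lower bounds use fresh noise at each query and a dimension that grows with $T$. Some such growth is necessary in our model, since $d$ linearly independent queries reveal $U$.

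## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[2] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[5] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[6] B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[7] K. Gupta, J. Siegel, S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. arXiv:2302.05515, 2023.

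[8] P. Halmos. Shifts on Hilbert spaces. *Journal für die reine und angewandte Mathematik*, 208, 1961.

[9] T. Johnson, P. Agrawal, H. Gu, C. Guestrin. AdaScale SGD: A user-friendly algorithm for distributed training. *ICML*, 2020.

[10] S. McCandlish, J. Kaplan, D. Amodei, OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.

[11] H. Mohammadi, M. Razaviyayn, M. Jovanović. Robustness of accelerated first-order algorithms for strongly convex optimization problems. arXiv:1905.11011, 2019.

[12] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] T. Schaul, S. Zhang, Y. LeCun. No more pesky learning rates. *ICML*, 2013.

[15] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

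[16] P. Yazdkhasti, X. Jiang, S. U. Stich. Diversity-adjusted adaptive step size. *OPT Workshop*, 2023.

[17] D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran, P. Bartlett. Gradient diversity: a key ingredient for scalable distributed learning. *AISTATS*, 2018.

## Appendix A. Proofs

A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. A $q$-contraction is a $q$-Lipschitz map. We write $P_S$ for the orthogonal projection onto $S$.

### A.1. Reduction to a Span

**Lemma 5.** *In the Gaussian model with $d>2T+1$, put $\tilde x_t=U^\top x_t$ and $\tilde g_t=U^\top g_t$. The run can be coupled with independent $N(0,I/d)$ vectors $\zeta_0,\tilde\xi_0,\zeta_1,\dots,\tilde\xi_{T-1},\zeta_T$ so that*

$$
\tilde g_t=F(\tilde x_t)+\sigma_t\tilde\xi_t,\qquad
\tilde x_t\in\operatorname{span}\{\zeta_0,\tilde g_0,\dots,\zeta_{t-1},\tilde g_{t-1},\zeta_t\}.
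$$

**Proof.** Generate the noise as $\xi_t=U\tilde\xi_t$, which does not change its law. Let the history consist of the algorithm's seed and all vectors generated so far, in both frames. Let $X$ be the span of past queries and responses, and let $\tilde X=U^\top X$.

We maintain that, given the history, $U$ restricts to a uniformly distributed isometry from $\tilde X^\perp$ to $X^\perp$. By invariance of Haar measure, this property survives revealing the image or preimage of a vector determined by the history.

The query $x_t$ is determined by the history. Draw an independent $\zeta'\sim N(0,I/d)$. If $x_t\in X$, set $\zeta_t=\zeta'$. Otherwise the unit vector $v$ in the direction of $U^\top P_{X^\perp}x_t$ is uniform on the sphere of $\tilde X^\perp$, and we set

$$
\zeta_t=P_{\tilde X}\zeta'+\|P_{\tilde X^\perp}\zeta'\|\,v .
$$

In both cases $\zeta_t$ is $N(0,I/d)$ given the history, and $\tilde x_t\in\tilde X+\mathbb R\zeta_t$. Nothing is revealed about $U$ except the preimage of $x_t$.

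Now $\sigma_t$ is determined. Draw $\tilde\xi_t$ independently, which determines $\tilde g_t$, and reveal its image $g_t$. Induction completes the proof. ∎

In both lower bounds we work in this frame and drop the tildes.

### A.2. The Diversity Bound

Let $\mathcal K$ be a real Hilbert space with orthonormal basis $e_{j,i}$, where $j\ge0$ and $0\le i\le2T+1$. We call $j$ the level and $i$ the copy. Let $V$ be the shift $Ve_{j,i}=e_{j+1,i}$, so that $V^*V=I$. Define

$$
\hat x^\star=\sqrt{1-q^2}\sum_{j\ge0}q^je_{j,0},\qquad \hat F(x)=\hat H(x-\hat x^\star),
$$

where $\hat H=I-qV$ in case (a), and $\hat H=(1+q^2)I-q(V+V^*)$ in case (b). In both cases

$$
\|\hat x^\star\|=1,\qquad V^*\hat x^\star=q\hat x^\star,\qquad \hat H\hat x^\star=\sqrt{1-q^2}\,e_{0,0}\in\ker V^*,
$$

and $V^*\hat H$ is a polynomial in $V^*$.

**Lemma 6.** *Let $S$ be a finite-dimensional subspace with $V^*S\subseteq S$, and let $x\in S$. Let $\xi\in\ker V^*$ be a unit vector orthogonal to $S$, $\hat F(x)$ and $\hat x^\star$. Then $S'=S+\mathbb R(\hat F(x)+\sigma\xi)$ satisfies $V^*S'\subseteq S'$ and*

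$$
\operatorname{dist}(\hat x^\star,S')^2\ge\Big(1-(1-q^2)\frac{\|\hat F(x)\|^2}{\|\hat F(x)\|^2+\sigma^2}\Big)\operatorname{dist}(\hat x^\star,S)^2 .
$$

**Proof.** We have $V^*\hat F(x)=V^*\hat Hx\in S$, which gives the first claim. Put $\Pi=I-P_S$ and $w=\Pi\hat F(x)$. If $w=0$, the distance does not change, so assume $w\ne0$.

We show that $w$ is a wandering vector in the sense of [8]. The space $S^\perp$ is invariant under $V$, and $V^*w=V^*\hat F(x)-V^*P_S\hat F(x)\in S$. For $j\ge1$ it follows that

$$
\langle V^jw,w\rangle=\langle V^{j-1}w,V^*w\rangle=0 .
$$

Thus $w,Vw,V^2w,\dots$ are orthogonal vectors of equal norm in $S^\perp$. Moreover, $\langle\Pi\hat x^\star,V^jw\rangle=q^j\langle\hat x^\star,w\rangle$. Bessel's inequality gives

$$
\langle\hat x^\star,w\rangle^2\le(1-q^2)\,\|w\|^2\,\|\Pi\hat x^\star\|^2 .
$$

Passing from $S$ to $S'$ adds the orthogonal direction $w+\sigma\xi$. The squared distance therefore falls by $\langle\hat x^\star,w\rangle^2/(\|w\|^2+\sigma^2)$. Since $\|w\|\le\|\hat F(x)\|$, the lemma follows. ∎

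**Proof of Theorem 1.** We construct a finite-dimensional instance on which every run is an almost isometric image of a run in $\mathcal K$.

*The instance.* In case (a), let $O$ be the cyclic shift of $\mathbb R^d$, and set $H=I-qO$, $Q_j=O^j$ and $v_0=(1,0,\dots,0)$.

In case (b), let $Y$ be diagonal with entries in $[-2,2]$ whose empirical law tends to the semicircle law as $d\to\infty$. The orthonormal polynomials of that law satisfy $p_{-1}=0$, $p_0=1$ and $p_{j+1}(\lambda)=\lambda p_j(\lambda)-p_{j-1}(\lambda)$. Set $H=(1+q^2)I-qY$, $Q_j=p_j(Y)$ and $v_0=(1,\dots,1)/\sqrt d$.

In both cases $\|Q_j\|\le j+1$ and $H^{-1}=\sum_jq^jQ_j$. Put

$$
x^\star=\sqrt{1-q^2}\,H^{-1}v_0,\qquad F(x)=H(x-x^\star).
$$

In (a), $x\mapsto x-F(x)$ is a $q$-contraction. In (b), $H$ is symmetric with spectrum in $[(1-q)^2,(1+q)^2]$, and the ratio of these endpoints is $\kappa$. The noise rule is arbitrary, so rescaling gives the prescribed $R$ and $L$.

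*The embedding.* Let $v_1,\dots,v_{2T+1}$ be the Gaussian vectors of Lemma 5, in order. Since $q>0$, the vectors $\hat x^\star$ and $e_{j,i}$ with $j\le T$ are linearly independent. On their span $\mathcal K_0$, define a linear map by $\iota\hat x^\star=x^\star$ and $\iota e_{j,i}=Q_jv_i$. The recurrences give $\iota\hat F(x)=F(\iota x)$ whenever $x$ involves only levels below $T$.

As $d\to\infty$, both $d^{-1}\operatorname{tr}(Q_j^\top Q_{j'})$ and $\langle Q_jv_0,Q_{j'}v_0\rangle$ tend to $\delta_{jj'}$. Each inner product $\langle Q_jv_i,Q_{j'}v_{i'}\rangle$ has variance $O(1/d)$, so it tends to $\delta_{jj'}\delta_{ii'}$ in probability. Inner products involving $x^\star$ converge too, by the series for $H^{-1}$. The limiting Gram matrix is positive definite. Hence, for any fixed $\delta\in(0,1)$, with probability tending to one,

$$
(1-\delta)\|x\|^2\le\|\iota x\|^2\le(1+\delta)\|x\|^2\qquad\text{for all }x\in\mathcal K_0. \tag{7}
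$$

This probability does not depend on the algorithm or the noise rule.

*The run.* By Lemma 5, each $x_t$ is a linear combination of $\zeta_0,g_0,\dots,\zeta_t$. Using the same coefficients and the same $\sigma_t$, define $\hat x_t$ and $\hat g_t$ in $\mathcal K$, with $\hat F$ replacing $F$ and $e_{0,i}$ replacing $v_i$. By induction, $\hat x_t$ involves only levels up to $t$, and $\iota\hat x_t=x_t$, $\iota\hat g_t=g_t$.

Each new $e_{0,i}$ lies in $\ker V^*$ and belongs to a copy not used before. Adding the counterpart of $\zeta_t$ to the span therefore preserves both its $V^*$-invariance and its distance to $\hat x^\star$. Adding $\hat g_t$ is covered by Lemma 6. Thus

$$
\|\hat x_t-\hat x^\star\|^2\ge\prod_{s<t}\big(1-(1-q^2)\hat r_s\big),\qquad
\hat r_s=\frac{\|\hat F(\hat x_s)\|^2}{\|\hat F(\hat x_s)\|^2+\sigma_s^2}.
$$

By (7), $(1-\delta)\hat r_s\le1/D_s$, so $\hat r_s\le1/D_s+\delta$. Every factor of $\Lambda_t(q)$ is at least $q^2$. For $\delta<q^2$, applying (7) to $\hat x_t-\hat x^\star$ and to $\hat x^\star$ yields

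$$
\|x_t-x^\star\|^2\ge\frac{1-\delta}{1+\delta}\Big(1-\frac\delta{q^2}\Big)^T\|x^\star\|^2\Lambda_t(q).
$$

Choose $\delta$ small and then $d$ large. ∎

### A.3. The Upper Bounds

**Proof of Theorem 2.** By (1), $\mathbb E_t\|x_{t+1}-x^\star\|^2\le(1-(1-q^2)/D_t)\|x_t-x^\star\|^2$. The product $\Lambda_{t+1}(q)$ is determined before $g_t$ is drawn. Hence $\|x_t-x^\star\|^2/\Lambda_t(q)$ is a supermartingale, which proves the upper bound. By Theorem 1(a), the minimax value is at least $(1-\eta)^2$ for every $\eta\in(0,1)$. ∎

**Proof of Theorem 3.** We show that

$$
\mathcal E_t=A_t(f(u_t)-f^\star)+\frac{B_t}2\|z_t-x^\star\|^2
$$

is a supermartingale. If $1/D_t=0$, nothing moves. Otherwise write $\nabla=\nabla f(x_t)$ and $\bar z=(B_tz_t+\mu a_tx_t)/B_{t+1}$. Convexity of the squared norm gives

$$
\frac{B_{t+1}}2\mathbb E_t\|z_{t+1}-x^\star\|^2\le\frac{B_t}2\|z_t-x^\star\|^2+\frac{\mu a_t}2\|x_t-x^\star\|^2-a_t\langle\nabla,\bar z-x^\star\rangle+\frac{a_t^2D_t}{2B_{t+1}}\|\nabla\|^2 .
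$$

The definition of $x_t$ says that $a_t(\bar z-x_t)=A_t(x_t-u_t)$. By strong convexity,

$$
-a_t\langle\nabla,\bar z-x^\star\rangle\le A_t\big(f(u_t)-f(x_t)\big)+a_t\Big(f^\star-f(x_t)-\frac\mu2\|x_t-x^\star\|^2\Big).
$$

Smoothness gives the descent inequality of [16]:

$$
\mathbb E_tf\Big(x_t-\frac{g_t}{LD_t}\Big)\le f(x_t)-\frac{\|\nabla\|^2}{2LD_t}. \tag{8}
$$

Combining the three inequalities and using (2),

$$
\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t+\frac{\|\nabla\|^2}2\Big(\frac{a_t^2D_t}{B_{t+1}}-\frac{A_{t+1}}{LD_t}\Big)=\mathcal E_t .
$$

By the maximal inequality for nonnegative supermartingales, $\sup_t\mathcal E_t\le R^2/(2\eta)$ with probability at least $1-\eta$. Equation (2) also gives

$$
\int_0^{A_t}\frac{d\alpha}{\sqrt{\alpha(1+\mu\alpha)}}\ge\sum_{s<t}\frac{a_s}{\sqrt{A_{s+1}B_{s+1}}}=\frac{\tau_t}{\sqrt L}.
$$

The integral is at most $2\sqrt{A_t}$, so $A_t\ge\tau_t^2/(4L)$. For $\mu>0$ it equals $2\mu^{-1/2}\operatorname{arsinh}\sqrt{\mu A_t}$. Hence $B_t\ge\cosh^2(\tau_t\sqrt{\mu/L}/2)\ge\frac14e^{\tau_t\sqrt{\mu/L}}$. Both claims follow. ∎

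### A.4. Nonconvex Functions

We modify the chain of [3]. The next link is visible only from points close to the chain's subspace. Amplifying a weak correlation also amplifies the noise, which takes the query away from that subspace and hides the link.

Write $y_1,\dots,y_d$ for the coordinates of $x$, $e_j$ for the coordinate vectors, and $E_k=\operatorname{span}\{e_1,\dots,e_k\}$.

**Lemma 7.** *There are absolute constants $\ell,C_0,C_1,C_2\ge1$ with the following property. Let $2\le K<d$, $\delta=1/(2\sqrt K)$ and $M=C_0\sqrt K$. There is $f:\mathbb R^d\to\mathbb R$ such that:*

1. *$f$ is $\ell$-smooth and $f(0)-\inf f\le C_2K$.*
2. *$\|\nabla f(x)\|\ge1/2$ if $\|x\|\ge M$ or $y_K<1$.*
3. *Let $0\le k\le K-2$. Suppose either that $\|x\|\ge2M$, or that $|y_j|\le\delta$ for $k+2\le j\le K$ and $y_{k+1}^2\le\sum_{j>k+1}y_j^2$. Then $\nabla f(x)\in\alpha e_{k+1}+E_k+\mathbb Rx$ for some $|\alpha|\le C_1$.*

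**Proof.** Fix smooth nonnegative functions of one variable, independent of $K$, whose derivatives have compact support:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,2]$ and equals $1$ on $[3,\infty)$.
- $\beta$ is supported in $[-2,2]$, is nondecreasing on $(-\infty,1]$, and has $\beta'\ge1$ on $[-1,1]$.
- $\Phi$ is nondecreasing, is constant on $[4,\infty)$, and has $\Phi'\ge1$ on $[-1,1]$.
- $\Theta$ is nondecreasing, vanishes on $(-\infty,\frac12]$, is constant on $[4,\infty)$, and has $\Theta'\ge1+|\beta'|$ on $[1,3]$.
- $h$ is defined on $[0,\infty)$, has $0\le h'\le1$, and equals the identity on $[0,\max\beta]$.

Define $\vartheta$ by $\vartheta(0)=0$ and $\vartheta'(y)=\min\{(2y-2\delta)_+,\,y_+,\,4\}$. The function $\omega(y)=y^2/2-\vartheta(y)$ equals $y^2/2$ for $y\le\delta$. It also satisfies

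$$
0\le\omega(y)\le\delta^2+\tfrac12\operatorname{dist}(y,[0,4])^2,\qquad \omega'(y)\le\delta\ \text{ for }y\le4 .
$$

With the convention $\Psi(y_0)=1$, set

$$
J=\tfrac12\|x\|^2-\sum_{j\le K}\vartheta(y_j),\qquad
\Gamma=\sum_{j\le K}\Psi(y_{j-1})\beta(y_j),
$$

$$
G=\sum_{j\le K}\Theta(y_j)+\sum_{j<K}\Phi(y_j)\Psi(y_{j+1}),\qquad f_0=J-G-\chi(J)h(\Gamma).
$$

Finally, put $W=\frac12\|x\|^2-f_0\ge0$ and

$$
f=\tfrac12\|x\|^2-\chi(\|x\|/M)\,W .
$$

*Property 1.* The functions $J$, $G$ and $\Gamma$ are $O(1)$-smooth, because each coordinate appears in boundedly many terms. Since $J,\Gamma\ge0$, smoothness gives $\|\nabla J\|^2=O(J)$ and $\|\nabla\Gamma\|^2=O(\Gamma)$. Hence $\chi(J)$ and $h(\Gamma)$ are bounded, Lipschitz and smooth with absolute constants, and so is their product.

It follows that $W$ is $O(1)$-smooth, $\|\nabla W\|=O(\sqrt K)$, and $W=O(M\sqrt K)$ for $\|x\|\le2M$. By the product rule, $\chi(\|x\|/M)W$ is $O(1)$-smooth and has gradient of norm $O(\sqrt K)$, uniformly in $C_0\ge1$. Also $f(0)\le0$ and $f\ge f_0\ge-O(K)$.

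*Property 2.* For $\|x\|\ge M$ we have $\|\nabla f\|\ge M-O(\sqrt K)\ge1$ once $C_0$ is large. For $\|x\|<M$ we have $f=f_0$ and

$$
\nabla f_0=\lambda\nabla J-n,\qquad \lambda=1-\chi'(J)h(\Gamma)\ge1 .
$$

Here $n_j=0$ for $j>K$. For $j\le K$, omitting terms absent from the defining sums,

$$
\begin{aligned}
n_j={}&\Theta'(y_j)+\Phi'(y_j)\Psi(y_{j+1})+\Phi(y_{j-1})\Psi'(y_j)\\
&+\chi(J)h'(\Gamma)\big[\Psi(y_{j-1})\beta'(y_j)+\Psi'(y_j)\beta(y_{j+1})\big].
\end{aligned}
$$

Only $\beta'$ can be negative, and $\Theta'$ dominates it there. So for $j\le K$ we have $n_j\ge0$ always, $n_j\ge1$ if $y_j\in[1,3]$, and $n_j=0$ if $y_j\ge4$.

Let $\varrho$ be the distance from $x$ to $[0,4]^K\times\{0\}$. The vectors $\lambda\nabla J$ and $-n$ do not cancel on any coordinate contributing to $\varrho$, so $\|\nabla f_0\|\ge\varrho$. We may therefore assume $\varrho<1$. Then $J\le K\delta^2+\frac12<1$, so $\chi(J)=\lambda=1$, and every $y_j>-1$.

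It suffices to find $j\le K$ with $y_j\le3$ and $n_j\ge1$, since then $\partial_jf_0\le\delta-1\le-\frac12$. If some $y_j$ with $j\le K$ lies in $[1,3]$, we are done. Otherwise each of these coordinates is *low* ($|y_j|<1$) or *high* ($y_j>3$), and $y_K$ is low.

If a low $y_j$ is followed by a high $y_{j+1}$, then $n_j\ge\Phi'(y_j)\ge1$. If not, the high coordinates form a prefix. For the first low index $j$ we then have $\Gamma=\beta(y_j)$ and $h'(\Gamma)=1$, so $n_j\ge\beta'(y_j)\ge1$.

*Property 3.* The gradient of $f$ is a multiple of $x$ plus $\sum_{j\le K}\alpha_je_j$, where

$$
\alpha_j=-\chi(\|x\|/M)\big(\lambda\vartheta'(y_j)+n_j\big)=O(1).
$$

All $\alpha_j$ vanish if $\|x\|\ge2M$. In the other case, the only contribution to $\alpha_j$ with $j\ge k+2$ that can be nonzero has $j=k+2$ and contains the factor $\chi(J)\Psi(y_{k+1})$. If $y_{k+1}\le2$, then $\Psi(y_{k+1})=0$. If $y_{k+1}>2$, then $J\ge\frac12\sum_{j>k+1}y_j^2>2$, so $\chi(J)=0$. ∎

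**Proof of Theorem 4.** Take $f$ from Lemma 7 and apply Lemma 5. On an event of probability tending to one, the Gram matrix of $e_1,\dots,e_K$ and the $2T+1$ Gaussian vectors is $I+o(1)$. We work on this event. Every $o(1)$ refers to $d\to\infty$ and is uniform over algorithms and noise rules.

*Bookkeeping.* Let $Z$ be the span of the Gaussian vectors drawn so far. Start with $k=0$ and $S=\{0\}$, and add $\zeta_0,g_0,\zeta_1,\dots$ to $S$ in order. Track

$$
m=\|P_Se_{k+1}\|^2 .
$$

Whenever $m$ exceeds $1/2$, add $e_{k+1}$ to $S$ and increase $k$ by one. Stop when $k=K-1$. We maintain the invariant $E_k\subseteq S\subseteq E_{k+1}+Z$. Just after $k$ increases we have $S\subseteq E_k+Z$, so $m=o(1)$.

*One query.* Consider a query $x\in S$ made while $k\le K-2$. Since $x\in E_{k+1}+Z$, we have $|y_j|\le o(1)\|x\|$ for $k+2\le j\le K$. This is at most $\delta$ if $\|x\|\le2M$. The vector $x-P_{E_k}x$ also lies in $S$, so

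$$
y_{k+1}^2\le m\sum_{j>k}y_j^2\le\tfrac12\sum_{j>k}y_j^2 .
$$

Properties 2 and 3 therefore apply. In particular, $\|\nabla f(x)\|\ge1/2$, and the response $g=\nabla f(x)+\sigma\xi$ preserves the invariant.

Put $\Pi=I-P_S$ and $w=\Pi\nabla f(x)=\alpha\Pi e_{k+1}$. Then $\|w\|\le\min\{\|\nabla f(x)\|,C_1\}$. The fresh vector $\xi$ is within $o(1)$ of a unit vector orthogonal to $E_K+Z$, and that space contains $S$, $w$ and $e_{k+1}$. Hence

$$
\|\Pi g\|^2\ge(1-o(1))(\|w\|^2+\sigma^2),\qquad |\langle\Pi g,e_{k+1}\rangle|\le\|w\|+o(1)\,\sigma .
$$

If $\Pi g=0$, then $m$ does not change. Otherwise it increases by

$$
\frac{\langle\Pi g,e_{k+1}\rangle^2}{\|\Pi g\|^2}\le\frac{\|w\|^2}{\|w\|^2+\sigma^2}+o(1)\le\min\Big\{\frac1D,\frac{C_1^2}{\sigma^2}\Big\}+o(1).
$$

The same calculation with $w=0$ shows that adding a vector $\zeta_t$ increases $m$ by $o(1)$.

*Summing.* A query with $\|\nabla f(x_t)\|<1/2$ must come after $K-1$ increases of $k$. Each increase requires $m$ to rise by $\frac12-o(1)$. For large $d$,

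$$
\sum_{s<t}\min\Big\{\frac1{D_s},\frac{C_1^2}{\sigma_s^2}\Big\}\ge\frac{K-1}2-o(1)\ge\frac K5 . \tag{9}
$$

*Scaling.* Replace $f$ by $(Lr^2/\ell)f(x/r)$ with $r=4\ell\varepsilon/L$, and take $K=\lfloor L\Delta/(16\ell C_2\varepsilon^2)\rfloor$. This is at least $2$ when $C$ is large. The new function is $L$-smooth and has gap at most $\Delta$. Gradients and noise levels are multiplied by $4\varepsilon$, and diversities are unchanged. Inequality (9) now gives (6).

*The converse.* Let $\nu$ be the first time at which DSGD has $\|\nabla f(x_\nu)\|\le\varepsilon$. Inequality (8) does not use convexity. Summing it up to $\nu\wedge T$ gives $\varepsilon^2\,\mathbb E\tau_{\nu\wedge T}\le2L\Delta$. Letting $T\to\infty$ completes the proof. ∎
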